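\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prot}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfnt}[thrm]{Definition}
\newtheorem{remk}[thrm]{Remark}
\newtheorem{exa}[thrm]{Example}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oi}[1]{\mathopen{]}#1\mathclose{[}}
\begin{document}
\title{\bf On the gap between the pointwise supremum of copulas and the greatest quasi-copula with given values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For bivariate copulas with given values on a set, we determine by how much the greatest quasi-copula with these values can exceed their pointwise supremum. For curvilinear sections we find the sharp bound in terms of the slope of the curve and the number of valleys of the section. It is $1/6$ for the diagonal and $1/2$ over all curves. Over all curves, the sharp bound for the difference in Spearman's rho is $3/2$. For arbitrary sets of at most $n$ points, $n\geq3$, the largest gap is $m/(2m+1)$ with $m=\lfloor (n-1)/2\rfloor$, and an increasing set attains it.

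{\it Keywords:} Copula, Quasi-copula, Curvilinear section, Improved Fr\'echet--Hoeffding bound
\end{abstract}

\section{Introduction}

In many applications the marginal laws of two random variables are known, while their dependence is known only in part. Such information often fixes the copula on a subset of the unit square. For instance, the prices of options on the maximum of two assets fix it along an increasing curve, and finitely many second-to-default prices fix it at finitely many points~\cite{T11}. One then asks how large the copula can be elsewhere.

The usual answer is the greatest quasi-copula with the given values, also called the improved upper Fr\'echet--Hoeffding bound. Tankov~\cite{T11} gave a formula for it on any compact set and proved that it is a copula if the set is decreasing. In general it may lie strictly above the pointwise supremum of the copulas with these values. This was shown for diagonal sections in~\cite{NQRU08}, and for a set of four points by Eckstein in the appendix of~\cite{BKLP22}. Kokol Bukov\v{s}ek et al.~\cite{KMS24} found the pointwise supremum for a diagonal section. In their Example~3.7 the two bounds differ by $1/20$.

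Ouyang, Sun and Zhang~\cite{OSZ24} extended the formula of~\cite{KMS24} to curvilinear sections. They also characterized when the two bounds coincide, as they do for the $\phi$-simple sections of~\cite{XWZJ23}. The maximal copulas with a given section are described in~\cite{OS26}. To our knowledge, the largest possible gap between the two bounds has not been determined for curves, for the diagonal, or for a given number $n\geq 3$ of points.

The purpose of this paper is to determine it in these three cases. Section~\ref{Sec-Pre} collects the known results that we use. In Section~\ref{Sec-Curve} we find the sharp bound for curvilinear sections. Over all curves it is $1/2$, the full distance between the Fr\'echet--Hoeffding bounds. In fact, the greatest quasi-copula can have Spearman's rho close to $1$ while no copula with the same section has Spearman's rho much above $-1/2$. Section~\ref{Sec-Finite} contains the main result: for $n\geq 3$ points in arbitrary position the largest gap is $m/(2m+1)$, where $m=\lfloor (n-1)/2\rfloor$. Thus no configuration of points does better than a discrete version of our extremal sections. In Section~\ref{Sec-Height} we show that, on any compact set, a gap close to $1/2$ requires a long strictly increasing subset.

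\section{Preliminaries}\label{Sec-Pre}

We fix the notation and state the formulas on which the paper relies.

\begin{dfnt}\cite{N06}
Let $Q\colon[0,1]^2\to[0,1]$ satisfy $Q(t,0)=Q(0,t)=0$ and $Q(t,1)=Q(1,t)=t$ for all $t$. Then $Q$ is a \emph{copula} if it is the distribution function of a probability measure on $[0,1]^2$. It is a \emph{quasi-copula} if it is increasing and $1$-Lipschitz in each variable.
\end{dfnt}

Every quasi-copula lies between $W(x,y)=\max\{x+y-1,0\}$ and $M(x,y)=\min\{x,y\}$, and $\max(M-W)=1/2$. \emph{Spearman's rho} of a quasi-copula is $\rho(Q)=12\int_0^1\!\int_0^1Q(x,y)\,{\rm d}x\,{\rm d}y-3$. If a copula $C$ is the distribution function of $(X,Y)$, then $\rho(C)=12\operatorname{Cov}(X,Y)=1-6\,\mathbb{E}(X-Y)^2$.

For points $z=(z_1,z_2)$ and $w=(w_1,w_2)$ we write $z\prec w$ if $z_1<w_1$ and $z_2<w_2$. A set is \emph{increasing} if it is totally ordered by the coordinatewise order, and \emph{strictly increasing} if it is totally ordered by $\prec$.

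Let $S\subseteq[0,1]^2$ be compact and let $C_0$ be a copula. We write $\mathbb{C}_S$ for the set of copulas that agree with $C_0$ on $S$, and $\bar C_S$ for its pointwise supremum. By~\cite[Theorem~1]{T11}, the greatest quasi-copula that agrees with $C_0$ on $S$ is
\begin{equation}\label{eq-A}
A_S(x,y)=\min\Big\{x,\ y,\ \min_{s\in S}\big(C_0(s)+(x-s_1)^++(y-s_2)^+\big)\Big\}.
\end{equation}

\begin{dfnt}
The \emph{gap} of $(S,C_0)$ is $\gap(S,C_0)=\max_{[0,1]^2}(A_S-\bar C_S)$.
\end{dfnt}

For curves we use the notation of~\cite{OSZ24}. Let $\Phi$ be the set of increasing homeomorphisms of $[0,1]$. For $\phi\in\Phi$, the sections $t\mapsto C(t,\phi(t))$ of copulas $C$ are exactly the functions $\Gamma_\phi$ with the following properties (see~\cite{BMJ19,OSZ24}):
\begin{itemize}
\item[(S1)] $W(t,\phi(t))\leq\Gamma_\phi(t)\leq M(t,\phi(t))$ for all $t$;
\item[(S2)] $\Gamma_\phi(t)$ and $t+\phi(t)-\Gamma_\phi(t)$ are increasing in $t$.
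\end{itemize}
They form the set $\Delta_\phi$. Put $\hat\Gamma_\phi(t)=t-\Gamma_\phi(t)$ and $\tilde\Gamma_\phi(t)=\phi(t)-\Gamma_\phi(t)$. When $S$ is the graph of $\phi$ and $C_0$ has section $\Gamma_\phi$, we write $\mathbb{C}_{\Gamma_\phi}$, $\bar C_{\Gamma_\phi}$, $A_{\Gamma_\phi}$ and $\gap(\Gamma_\phi)$. The total variation of $f$ on $[a,b]$ is denoted by $\mathbb{V}_a^b(f)$.

\begin{thrm}{\rm\cite[Section~2 and Theorem~3.6]{OSZ24}}\label{thrm-OSZ}
Let $\phi\in\Phi$, $\Gamma_\phi\in\Delta_\phi$, $y\geq\phi(x)$ and $b=\phi^{-1}(y)$. Then
\begin{align*}
A_{\Gamma_\phi}(x,y)&=\min\Big\{x,\ y-\max_{t\in[x,b]}\tilde\Gamma_\phi(t)\Big\},\\
\bar C_{\Gamma_\phi}(x,y)&=\min\Big\{x,\ y-\frac12\Big(\mathbb{V}_x^b(\tilde\Gamma_\phi)+\tilde\Gamma_\phi(x)+\tilde\Gamma_\phi(b)\Big)\Big\}.
\end{align*}
\end{thrm}

Points below the curve are handled by transposition. It replaces $\phi$, $\hat\Gamma_\phi$ and $\tilde\Gamma_\phi$ by $\phi^{-1}$, $\tilde\Gamma_\phi\circ\phi^{-1}$ and $\hat\Gamma_\phi\circ\phi^{-1}$, respectively.

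\section{The largest gap for a curvilinear section}\label{Sec-Curve}

In this section, we first bound the gap in terms of two parameters. Then we construct sections that show the bound to be sharp, and we apply them to Spearman's rho.

For $\lambda\in[0,1]$, let $\Phi_\lambda$ consist of those $\phi\in\Phi$ for which
\[
\lambda(t_2-t_1)\leq\phi(t_2)-\phi(t_1)\quad\text{and}\quad\lambda\big(\phi(t_2)-\phi(t_1)\big)\leq t_2-t_1
\]
whenever $t_1<t_2$. Thus $\Phi_0=\Phi$ and $\Phi_1=\{{\rm id}\}$.

\begin{dfnt}
A function on $[0,1]$ has \emph{at most $m$ valleys} if $[0,1]$ can be cut into at most $m+1$ closed intervals on each of which the function first increases and then decreases (weakly, and either part may be absent). A section $\Gamma_\phi$ is said to have at most $m$ valleys if both $\hat\Gamma_\phi$ and $\tilde\Gamma_\phi$ do. For $m=\infty$ nothing is required.
\end{dfnt}

The case $m=0$ is that of $\phi$-simple sections, whose gap is $0$~\cite{XWZJ23}. For $m\in\{1,2,\dots,\infty\}$, with $1/\infty=0$, put
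\[
\gamma(\lambda,m)=\frac{1}{2+2\lambda+\max\{\lambda+\lambda^2,\,1/m\}}.
\]

\begin{prot}\label{prot-upper}
If $\phi\in\Phi_\lambda$ and $\Gamma_\phi\in\Delta_\phi$ has at most $m$ valleys, then $\gap(\Gamma_\phi)\leq\gamma(\lambda,m)$.
\end{prot}
\begin{proof}
The assumptions are invariant under transposition. So it suffices to consider a point with $y>\phi(x)$ at which $g=A_{\Gamma_\phi}(x,y)-\bar C_{\Gamma_\phi}(x,y)$ is positive. Put $b=\phi^{-1}(y)$, $f=\tilde\Gamma_\phi$ and $H=\max_{[x,b]}f$. Let $P$ and $N$ be the positive and negative variations of $f$ on $[x,b]$, and let
\[
T=\tfrac12\big(\mathbb{V}_x^b(f)+f(x)+f(b)\big)=f(x)+P=f(b)+N.
\]
Since $g>0$, Theorem~\ref{thrm-OSZ} gives $\bar C_{\Gamma_\phi}(x,y)=y-T$. Hence
\[
g\leq T-H\quad\text{and}\quad g\leq x-y+T.
\]
The first inequality implies $P\geq g$ and $N\geq g$.

By (S2), the increments over any interval satisfy $-\Delta t\leq\Delta f\leq\Delta\phi$. As $\phi\in\Phi_\lambda$, this gives $(\Delta f)^-+\lambda(\Delta f)^+\leq\Delta t$ and $(\Delta f)^++\lambda(\Delta f)^-\leq\Delta\phi$. Summing over partitions of $[x,b]$, we obtain
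\[
N+\lambda P\leq b-x\quad\text{and}\quad P+\lambda N\leq y-\phi(x).
\]
By (S1), $f(x)\leq\phi(x)$ and $f(b)\leq1-b$. Therefore
\begin{align}
x&\geq g+y-f(x)-P\geq g+\lambda N\geq(1+\lambda)g,\label{eq-x}\\
1-y&\geq g+1-x-f(b)-N\geq g+\lambda P\geq(1+\lambda)g.\notag
\end{align}
Since $1-b\geq\lambda(1-y)$, it follows that
\begin{equation}\label{eq-slope}
1-x\geq N+\lambda P+\lambda(1-y)\geq(1+\lambda)g+(\lambda+\lambda^2)g.
\end{equation}

Now let $m$ be finite. On an interval $[\alpha,\beta]\subseteq[x,b]$ where $f$ first increases and then decreases, its variation is at most $2H-f(\alpha)-f(\beta)$. Adding at most $m+1$ such estimates and using $f\geq0$, we get $T\leq(m+1)H$. Thus $H\geq g/m$, and
\begin{equation}\label{eq-valley}
1-x\geq N+\lambda P+f(b)=T+\lambda P\geq g+H+\lambda g\geq(1+\lambda)g+g/m.
\end{equation}
Adding~\eqref{eq-x} to~\eqref{eq-slope}, and for finite $m$ also to~\eqref{eq-valley}, gives $g\leq\gamma(\lambda,m)$.
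\end{proof}

We turn to the construction. Let $0<\lambda\leq1$ and $1\leq m<\infty$, and put
\begin{equation}\label{eq-par}
g=\gamma(\lambda,m),\qquad a=(1+\lambda)g,\qquad H=1-2a=g\max\{\lambda+\lambda^2,1/m\}.
\end{equation}
Cut $[a,2a]$ into $m$ equal periods. Cut each period into a first part of length $g/m$ and a second part of length $\lambda g/m$. Let $\phi$ and $\Gamma_\phi$ be the continuous piecewise linear functions that vanish at $0$ and have the following slopes:
\[
\begin{array}{c|cccc}
 & [0,a] & \text{first parts} & \text{second parts} & [2a,1]\\ \hline
\phi' & H/a & \lambda & 1/\lambda & a/H\\
\Gamma_\phi' & 0 & 1+\lambda & 0 & 1+a/H
\end{array}
\]

\begin{prot}\label{prot-lower}
For these functions, $\phi\in\Phi_\lambda$, $\Gamma_\phi\in\Delta_\phi$, and $\Gamma_\phi$ has at most $m$ valleys. Moreover, $A_{\Gamma_\phi}\geq M-H$ on $[0,1]^2$, and
\[
A_{\Gamma_\phi}(a,1-a)=a,\qquad\bar C_{\Gamma_\phi}(a,1-a)=a-g=\lambda g.
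\]
\end{prot}
\begin{proof}
Over each period both $\phi$ and $\Gamma_\phi$ increase by $a/m$. Hence $\phi(a)=H$, $\phi(2a)=1-a$, $\Gamma_\phi(2a)=a$ and $\phi(1)=\Gamma_\phi(1)=1$. Since $H/a=\max\{\lambda,1/(m+m\lambda)\}\in[\lambda,1]$, we have $\phi\in\Phi_\lambda$.

Property (S2) holds because $\Gamma_\phi'\in\{0,1+\phi'\}$ on every piece. Together with the values at $0$ and $1$, it yields the lower bound in (S1). The function $\tilde\Gamma_\phi$ rises from $0$ to $H$ on $[0,a]$. In each period it falls to $H-g/m\geq0$ and returns to $H$, and on $[2a,1]$ it falls to $0$. The function $\hat\Gamma_\phi$ behaves in the same way, with the levels $a$ and $a-\lambda g/m\geq0$. This proves the upper bound in (S1) and the claim about valleys.

Since $\Gamma_\phi\geq\phi-H$, every term of the inner minimum in~\eqref{eq-A} is at least $y-H$. So $A_{\Gamma_\phi}\geq M-H$. Finally, $\mathbb{V}_a^{2a}(\tilde\Gamma_\phi)=2g$ and $1-a-H=a$, and Theorem~\ref{thrm-OSZ} gives the two values at $(a,1-a)$.
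\end{proof}

\begin{thrm}\label{thrm-curve}
Let $\lambda\in[0,1]$ and $m\in\{1,2,\dots,\infty\}$. The supremum of $\gap(\Gamma_\phi)$ over all $\phi\in\Phi_\lambda$ and all $\Gamma_\phi\in\Delta_\phi$ with at most $m$ valleys is $\gamma(\lambda,m)$. It is attained if $\lambda>0$. In particular, the supremum is $1/6$ over all diagonal sections and $1/2$ over all curvilinear sections.
\end{thrm}
\begin{proof}
Proposition~\ref{prot-upper} gives the upper bound, and Proposition~\ref{prot-lower} attains it if $\lambda>0$ and $m<\infty$. If $\lambda>0$, then $\gamma(\lambda,\infty)=\gamma(\lambda,m)$ for all large $m$. For $\lambda=0$, apply Proposition~\ref{prot-lower} with slopes $\lambda\to0$, and also let the number of periods grow if $m=\infty$.
\end{proof}

\begin{exa}
For $\lambda=m=1$ the construction gives the piecewise linear diagonal section $\delta$ with the values $0,0,\frac13,\frac13,1$ at $0,\frac13,\frac12,\frac23,1$. Here $A_\delta(\frac13,\frac23)=\frac13$ and $\bar C_\delta(\frac13,\frac23)=\frac16$.
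\end{exa}

The gap of these sections is not confined to a small region. To see that they are also extremal on average, we need a lemma. Its proof rearranges the mass on each side of the curve separately (compare~\cite{OS26}).

\begin{lemm}\label{lemm-rho}
For all $\phi\in\Phi$ and $\Gamma_\phi\in\Delta_\phi$, some $C\in\mathbb{C}_{\Gamma_\phi}$ has $\rho(C)\geq-1/2$.
\end{lemm}
\begin{proof}
Let the distribution function of $(X,Y)$ belong to $\mathbb{C}_{\Gamma_\phi}$. Let $w_1$ and $w_2$ be the probabilities of $\{Y>\phi(X)\}$ and $\{Y\leq\phi(X)\}$. Let $F_i$ and $G_i$ be the conditional distribution functions of $X$ and $Y$ on the $i$th event. Omitting a term with $w_i=0$, define the copula
\[
C(x,y)=w_1\min\{F_1(x),G_1(y)\}+w_2\min\{F_2(x),G_2(y)\}.
\]
On the first event $Y\leq\phi(t)$ implies $X\leq t$, and on the second the reverse implication holds. Hence $C(t,\phi(t))=\Gamma_\phi(t)$.

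The functions $F_i$ and $G_i$ are $(1/w_i)$-Lipschitz. So the covariance of the $i$th component is
\[
\frac12\int_0^1\!\!\int_0^1\big(F_i^{-1}(s)-F_i^{-1}(t)\big)\big(G_i^{-1}(s)-G_i^{-1}(t)\big)\,{\rm d}s\,{\rm d}t\geq\frac{w_i^2}{12},
\]
and both of its means differ from $1/2$ by at most $(1-w_i)/2$. Consequently,
\[
\rho(C)\geq\sum_{i=1}^2w_i\big(w_i^2-3(1-w_i)^2\big)=1-6w_1w_2\geq-\frac12.\qedhere
\]
\end{proof}

\begin{thrm}
The supremum of $\rho(A_{\Gamma_\phi})-\rho(\bar C_{\Gamma_\phi})$ over all $\phi\in\Phi$ and $\Gamma_\phi\in\Delta_\phi$ is $3/2$. For every $\eta>0$ there are piecewise linear $\phi$ and $\Gamma_\phi$ such that $A_{\Gamma_\phi}\geq M-\eta$, while $\rho(C)\leq\rho(\bar C_{\Gamma_\phi})\leq-1/2+\eta$ for all $C\in\mathbb{C}_{\Gamma_\phi}$.
\end{thrm}
\begin{proof}
The difference is at most $3/2$ by Lemma~\ref{lemm-rho}, as $\rho(A_{\Gamma_\phi})\leq\rho(M)=1$. So it suffices to prove the second statement. For the sections of Proposition~\ref{prot-lower}, monotonicity and the Lipschitz property give
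\[
\bar C_{\Gamma_\phi}(x,y)\leq\min\{x,\ y,\ \lambda g+(x-a)^++(y-1+a)^+\}.
\]
Let $\lambda\to0$ and $m\to\infty$. By~\eqref{eq-par}, $H\to0$ and $a\to1/2$. The right-hand side then converges uniformly to the distribution function of $(U,\,U+\frac12\bmod1)$ with $U$ uniform. Spearman's rho of this copula is $1-6/4=-1/2$.
\end{proof}

\section{The largest gap for finitely many given values}\label{Sec-Finite}

For $\lambda=0$, the constant in Theorem~\ref{thrm-curve} is $m/(2m+1)$. In this section, we show that $2m+1$ points on a staircase attain this constant, and that no set of $2m+2$ points exceeds it.

\begin{exa}\label{exa-chain}
Let $m\geq1$, $e=1/(2m+1)$, $x=me$ and $y=1-x$. Let $C_0$ be the distribution function of $(U,\,U+y\bmod1)$ with $U$ uniform. For $0\leq i\leq m$ put
\[
p^i=(x+ie,(i+1)e),\qquad q^i=(x+ie,ie).
\]
The set $S=\{p^0,q^1,p^1,\dots,q^m,p^m\}$ is increasing and has $2m+1$ points. We have $C_0(p^i)=C_0(q^i)=ie$, so~\eqref{eq-A} gives $A_S(x,y)=me$.

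Every $C\in\mathbb{C}_S$ gives mass $e-C(p^i)+C(q^i)=e$ to $[x+ie,1]\times[ie,(i+1)e]$ for $0\leq i\leq m$. These rectangles do not overlap and lie in $[x,1]\times[0,y]$. Their total mass is $y$, so $C(x,y)=0$. Hence $\gap(S,C_0)\geq m/(2m+1)$.

For $m=1$ this amounts to the familiar quasi-copula that gives volume $-1/3$ to the central square; see~\cite[Example~1]{T11}.
\end{exa}

For points in arbitrary position Theorem~\ref{thrm-OSZ} is not available. Instead, we take a copula that is maximal at a given point, and we count the points of $S$ needed to obstruct all exchanges of mass that would increase it.

Fix a finite set $S$, a copula $C_0$, and a point $p=(x,y)$ with
\[
g=A_S(p)-\bar C_S(p)>0.
\]
The horizontal and vertical lines through $S\cup\{p\}$ cut the unit square into \emph{cells}. We identify each cell with its centre, which shares no coordinate with any point of $S\cup\{p\}$. The values of a copula on $S\cup\{p\}$ depend only on the masses of the cells. Conversely, nonnegative masses with the correct row and column sums define a copula when spread uniformly over the cells.

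It follows that the cell masses of those $C\in\mathbb{C}_S$ with $C(p)=\bar C_S(p)$ form a nonempty polytope. By convexity, it has an element $\mu$ whose support $Z$ contains the supports of all its elements. Let $C$ be a copula with cell masses $\mu$, and put
\[
Z_1=Z\cap([x,1]\times[0,y]),\qquad Z_2=Z\cap([0,x]\times[y,1]).
\]
Partition $S$ into sets
\begin{align*}
S_1&\subseteq[x,1]\times[0,y], & S_2&\subseteq[0,x]\times[y,1],\\
S_3&\subseteq[0,x]\times[0,y], & S_4&\subseteq[x,1]\times[y,1],
\end{align*}
assigning points on common boundaries arbitrarily, and let $n_j=|S_j|$. Define the nonnegative numbers
\[
\eps_1=y-A_S(p),\quad\eps_2=x-A_S(p),\quad c=C(p),\quad d=1-x-y+c.
\]
Then $\mu(Z_i)=g+\eps_i$ for $i=1,2$, while $c$ and $d$ are the masses of $[0,x]\times[0,y]$ and $[x,1]\times[y,1]$. Hence
\begin{equation}\label{eq-E}
E:=\eps_1+\eps_2+c+d=1-2g,
\end{equation}
and the inequality $g\leq m/(2m+1)$ is equivalent to $g\leq mE$. Transposition interchanges the indices $1$ and $2$ in this notation.

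Let $R(z,w)$ be the open rectangle, possibly empty, with opposite vertices $z$ and $w$. We say that $s\in S$ \emph{covers} a cell $u\in Z_1$ if $s_1<u_1$ and $s_2>u_2$. It \emph{covers} a cell $v\in Z_2$ if $s_1>v_1$ and $s_2<v_2$.

\begin{lemm}\label{lemm-exchange}
The following statements hold:
\begin{itemize}
\item[\rm(i)] If $i\in\{1,2\}$, $z,w\in Z_i$ and $R(z,w)\cap S_i=\emptyset$, then $(z_1,w_2)\in Z_i$.
\item[\rm(ii)] For all $u\in Z_1$ and $v\in Z_2$, some $s\in S$ covers both $u$ and $v$.
\end{itemize}
\end{lemm}
\begin{proof}
Given $z,w\in Z$, remove a small mass from each and add the same mass to each of $(z_1,w_2)$ and $(w_1,z_2)$. This preserves the margins, and it preserves the value of the copula at all points of $S\cup\{p\}$ outside $R(z,w)$.

In (i), $R(z,w)$ contains no point of $S\cup\{p\}$. So the new masses belong to the polytope, and their support lies in $Z$. In (ii), the exchange applied to $u$ and $v$ increases the value at $p$. So $R(u,v)$ contains a point of $S$, and this point covers both cells.
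\end{proof}

Next we measure position by mass. For any $z\in[0,1]^2$ put
\begin{align*}
\ell_1(z)&=\mu\{u\in Z_1\mid u_1<z_1\}, & r_1(z)&=\mu\{u\in Z_1\mid u_2\leq z_2\},\\
\ell_2(z)&=\mu\{v\in Z_2\mid v_2<z_2\}, & r_2(z)&=\mu\{v\in Z_2\mid v_1\leq z_1\}.
\end{align*}
Let $I_i(z)=\oi{\ell_i(z),r_i(z)}$, which is empty if $\ell_i(z)\geq r_i(z)$. The interval $I_1(z)$ grows when $z$ moves to the left or upwards, and $I_2(z)$ grows when $z$ moves to the right or downwards. In particular,
\begin{equation}\label{eq-cover}
I_i(z)\subseteq I_i(s)\quad\text{whenever $s$ covers $z\in Z_i$.}
\end{equation}

\begin{lemm}\label{lemm-four}
The following inequalities hold:
\begin{itemize}
\item[\rm(i)] $r_i(s)-\ell_i(s)\leq\eps_i$ for $s\in S_i$, $i=1,2$;
\item[\rm(ii)] $r_1(s)+r_2(s)\leq g+\eps_1+\eps_2+c$ for $s\in S_3$;
\item[\rm(iii)] $\ell_1(s)+\ell_2(s)\geq g-d$ for $s\in S_4$.
\end{itemize}
\end{lemm}
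\begin{proof}
By~\eqref{eq-A}, $g+c=A_S(p)\leq C(s)+(x-s_1)^++(y-s_2)^+$ for all $s\in S$.

(i) For $s\in S_1$ we have
\[
r_1(s)-\ell_1(s)\leq\mu([s_1,1]\times[0,s_2])=s_2-C(s)\leq y-A_S(p)=\eps_1.
\]
The case $i=2$ is symmetric.

(ii) The numbers $x-s_1$ and $y-s_2$ are the masses of the strips $[s_1,x]\times[0,1]$ and $[0,1]\times[s_2,y]$. The sum $C(s)+(x-s_1)+(y-s_2)$ counts each cell of $[0,x]\times[0,y]$ at most twice. The other cells contribute $\mu(Z_2)-r_2(s)$ and $\mu(Z_1)-r_1(s)$. Hence $g+c\leq2c+2g+\eps_1+\eps_2-r_1(s)-r_2(s)$.

(iii) Here $g+c\leq C(s)\leq c+\ell_1(s)+\ell_2(s)+d$.
\end{proof}

Call a number \emph{critical} if it is the mass of some set of cells, and \emph{regular} otherwise. There are finitely many critical numbers, and they include all $\ell_i(z)$ and $r_i(z)$. The next two lemmas are stated for $Z_1$; by transposition they also hold for $Z_2$.

\begin{lemm}\label{lemm-chain}
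The following statements hold:
\begin{itemize}
\item[\rm(i)] Every regular $t\in\oi{0,g+\eps_1}$ lies in $I_1(u)$ for some $u\in Z_1$.
\item[\rm(ii)] Let $u,u'\in Z_1$, $t\in I_1(u)$, $t'\in I_1(u')$ and $t<t'$. If no $I_1(w)$ with $w\in Z_1$ contains both $t$ and $t'$, then $u\prec u'$ and $R(u,u')\cap S_1\neq\emptyset$.
\end{itemize}
\end{lemm}
\begin{proof}
(i) The cells $u\in Z_1$ with $\ell_1(u)<t$ have total mass greater than $t$. Those with $r_1(u)<t$ have total mass less than $t$. So some cell is of the first kind and not of the second.

(ii) Since $t\notin I_1(u')$ and $t'\notin I_1(u)$, we have $\ell_1(u)<t\leq\ell_1(u')$ and $r_1(u)\leq t'<r_1(u')$. Thus $u\prec u'$. The cell $(u_1,u_2')$ has the interval $\oi{\ell_1(u),r_1(u')}$, which contains $t$ and $t'$. So this cell is not in $Z_1$, and Lemma~\ref{lemm-exchange}(i) gives the claim.
\end{proof}

We shall use the standard greedy selection of intervals. Let $B$ be a union of open intervals between consecutive critical numbers, and let it be covered by a finite family of open intervals with critical endpoints. Pick $t_1$ in the leftmost component of $B$. Among the members containing $t_1$, select one that reaches farthest to the right. Remove it from $B$ and repeat. This produces $k\geq0$ members that cover $B$, and points $t_1<\dots<t_k$ of $B$ no two of which lie in a common member of the family.

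The following count is the key step. Each selected interval costs two points of $S$, with one exception when all cells are covered.

\begin{lemm}\label{lemm-count}
Let $S_1\subseteq S'\subseteq S$, and call a cell of $Z_1$ \emph{free} if no point of $S'$ covers it. Let $B$ be the set of regular $t\in\oi{0,g+\eps_1}$ that lie in no $I_1(u)$ with $u$ free. Then $B$ is contained in a union of $k$ intervals $I_1(s)$ with $s\in S'$, where $2k\leq|S'|+1$. If there is a free cell, then $2k\leq|S'|$.
\end{lemm}
\begin{proof}
By Lemma~\ref{lemm-chain}(i) and~\eqref{eq-cover}, the intervals $I_1(s)$, $s\in S'$, cover $B$. The greedy selection gives $k$ of them that cover $B$, together with points $t_1<\dots<t_k$ of $B$. We may assume $k\geq1$.

Choose $u^i\in Z_1$ with $t_i\in I_1(u^i)$. As $t_i\in B$, some $s^i\in S'$ covers $u^i$. Then $t_i\in I_1(s^i)$, so the points $s^1,\dots,s^k$ are distinct. No $I_1(w)$ with $w\in Z_1$ contains two of the $t_i$, since such a cell $w$ would not be free and~\eqref{eq-cover} would apply. By Lemma~\ref{lemm-chain}(ii), $u^1\prec\dots\prec u^k$, and each of the $k-1$ disjoint rectangles $R(u^i,u^{i+1})$ contains a point of $S_1$. Every point of these rectangles is comparable with every $u^j$ under $\prec$, whereas $s^j$ is not comparable with $u^j$. So we have found $2k-1$ distinct points of $S'$.

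Now let $w$ be a free cell. We cannot have $w_1\geq u^i_1$ and $w_2\leq u^i_2$, because $s^i$ would cover $w$. We cannot have $w_1\leq u^i_1$ and $w_2\geq u^i_2$ either, because $I_1(w)$ would contain $t_i$. Hence $\{u^1,\dots,u^k,w\}$ is a strictly increasing set of $k+1$ cells.

Let $u^i$ be a neighbour of $w$ in this set, and let $z$ be the upper left vertex of $R(u^i,w)$. Then $t_i\in I_1(z)$. If $z$ belonged to $Z_1$, it would be free, since any point covering $z$ covers $w$. This contradicts $t_i\in B$. So $z\notin Z_1$, and $R(u^i,w)$ meets $S_1$ by Lemma~\ref{lemm-exchange}(i). Thus all $k$ rectangles between neighbours in the enlarged set meet $S_1$. As before, they are disjoint and contain no $s^j$. Therefore $|S'|\geq2k$.
\end{proof}

We can now prove the main result.

\begin{thrm}\label{thrm-main}
Let $n\geq3$ and $m=\lfloor(n-1)/2\rfloor$. For every set $S\subseteq[0,1]^2$ of at most $n$ points and every copula $C_0$,
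\[
\gap(S,C_0)\leq\frac{m}{2m+1}.
\]
Equality holds for the increasing set and the copula of Example~\ref{exa-chain}.
\end{thrm}
\begin{proof}
In view of Example~\ref{exa-chain} and~\eqref{eq-E}, it remains to show $g\leq mE$ in the setting above. Note that $m\geq1$ and $|S|\leq2m+2$. We consider two cases.

\medskip\noindent(a) \emph{One of $S_1$ and $S_2$ is empty.}

By symmetry, let $S_2=\emptyset$. By Lemma~\ref{lemm-exchange}(i), some $v\in Z_2$ has both the largest first coordinate and the smallest second coordinate that occur in $Z_2$. Let $S'$ be the set of points of $S$ that cover $v$. It contains $S_1$, and by Lemma~\ref{lemm-exchange}(ii) it leaves no cell of $Z_1$ free. By Lemma~\ref{lemm-count}, at most $m+1$ intervals $I_1(s)$ with $s\in S'$ cover all regular points of $\oi{0,g+\eps_1}$.

We estimate these intervals by Lemma~\ref{lemm-four}. For $s\in S_1$, the length is at most $\eps_1$. For $s\in S'\cap S_3$ we have $r_2(s)=g+\eps_2$, so $I_1(s)\subseteq\oi{0,\eps_1+c}$. For $s\in S'\cap S_4$ we have $\ell_2(s)=0$, so $I_1(s)\subseteq\oi{g-d,g+\eps_1}$. Hence
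\[
g+\eps_1\leq(m+1)\eps_1+c+d,
\]
and $g\leq mE$.

\medskip\noindent(b) \emph{Both $S_1$ and $S_2$ are nonempty.}

For $i=1,2$, apply Lemma~\ref{lemm-count} to $Z_i$ with $S'=S_i$, and denote the resulting set and number by $B_i$ and $k_i$. By Lemma~\ref{lemm-four}(i), $B_i$ has measure at most $k_i\eps_i$. If some $Z_i$ has no free cell, then $g+\eps_i\leq k_i\eps_i\leq(m+1)\eps_i$, and we are done. So we may assume $2k_i\leq n_i$ for $i=1,2$.

Let $\sigma\in[-d,E-d]$. Consider the numbers $t$ for which
\[
0<t<g+\eps_1\quad\text{and}\quad0<t':=g+\sigma-t<g+\eps_2.
\]
They form a set of measure at least $g+\min\{\sigma,\eps_1,\eps_2,\eps_1+\eps_2-\sigma\}$. Suppose that $t$ and $t'$ are regular, $t\notin B_1$ and $t'\notin B_2$. Then $t\in I_1(u)$ and $t'\in I_2(v)$ for free cells $u\in Z_1$ and $v\in Z_2$. By Lemma~\ref{lemm-exchange}(ii), some $s\in S$ covers both. As the cells are free, $s\in S_3\cup S_4$. By~\eqref{eq-cover}, $t\in I_1(s)$ and $t'\in I_2(s)$.

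If $s\in S_3$, we use $g+\sigma-r_2(s)<t<r_1(s)$. By Lemma~\ref{lemm-four}(ii), this confines $t$ to an interval of length at most $E-d-\sigma$. If $s\in S_4$, we use $\ell_1(s)<t<g+\sigma-\ell_2(s)$. By Lemma~\ref{lemm-four}(iii), this confines $t$ to an interval of length at most $d+\sigma$. Comparing measures, with $k=\max\{k_1,k_2\}$, we obtain
\begin{equation}\label{eq-main}
\begin{split}
&g+\min\{\sigma,\eps_1,\eps_2,\eps_1+\eps_2-\sigma\}\\
&\qquad\leq k(\eps_1+\eps_2)+n_3(E-d-\sigma)+n_4(d+\sigma).
\end{split}
\end{equation}
Put $j=\min\{n_3,n_4\}$.

If $n_3=n_4$, take $\sigma=0$ in~\eqref{eq-main}. This gives $g\leq(k+j)E$. Since $n_1,n_2\geq1$, we have $n_1+n_2\geq2k+1$. So $2k+1+2j\leq2m+2$, that is, $k+j\leq m$.

If $n_3<n_4$, take $\sigma=-d$, and if $n_3>n_4$, take $\sigma=E-d$. The minimum in~\eqref{eq-main} is then $-d$ or $-c$, respectively. With $k'=\max\{k,1\}$ we get
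\[
g\leq k(\eps_1+\eps_2)+c+d+jE\leq(k'+j)E.
\]
Now $n_1+n_2\geq2k'$ and $n_3+n_4\geq2j+1$, so $k'+j\leq m$.

In all cases $g\leq mE$.
\end{proof}

\begin{remk}
For $n\in\{1,2\}$ the gap is $0$, in agreement with the formula. This is known, since every bivariate quasi-copula agrees with some copula at any three given points~\cite{MSS10,BMFU13}.

The reflection $Q(x,y)\mapsto x-Q(x,1-y)$ reverses the order of copulas and of quasi-copulas. So the same constants are sharp for the gap between the pointwise infimum of $\mathbb{C}_S$ and the smallest quasi-copula with the given values, and decreasing sets attain them.
\end{remk}

\section{The gap for sets without long increasing subsets}\label{Sec-Height}

If a compact set contains no two points with $z\prec w$, then it is decreasing and its gap is $0$ by~\cite[Theorem~1]{T11}. In this section, we bound the gap of a possibly infinite set by the size of its strictly increasing subsets.

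\begin{thrm}\label{thrm-height}
Let $h\geq2$ be an integer. Let $S\subseteq[0,1]^2$ be a compact set whose strictly increasing subsets have at most $h$ points. Then, for every copula $C_0$,
\[
\gap(S,C_0)\leq\frac12-\frac1{4h+6}.
\]
For some such $S$ and some $C_0$, the gap equals $\frac12-\frac1{4h-2}$.
\end{thrm}
\begin{proof}
For the second statement, take Example~\ref{exa-chain} with $m=h-1$. Its points have only $h$ different first coordinates, and its gap is $(h-1)/(2h-1)$ by Theorem~\ref{thrm-main}.

For the first statement, let $S$ be finite to begin with, and use the setting of Section~\ref{Sec-Finite}. By~\eqref{eq-E} we must show $g\leq(h+1)E$. We may assume $g>c+d$.

Apply the greedy selection to the intervals $I_1(u)$, $u\in Z_1$, which cover the regular points of $\oi{0,g+\eps_1}$. If it selects $k$ intervals, Lemma~\ref{lemm-chain}(ii) gives cells $u^1\prec\dots\prec u^k$ with a point of $S$ in each $R(u^i,u^{i+1})$. These points form a strictly increasing set, so $k\leq h+1$. Let $P_1$ be the set of right endpoints of the selected intervals, other than $g+\eps_1$. Then $|P_1|\leq h$, and every closed subinterval of $\oi{0,g+\eps_1}$ that avoids $P_1$ lies in one selected interval. Define $P_2$ in the same way from $Z_2$.

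For $t\in\oi{d,g-c}$ consider
\begin{align*}
K_1&=[t-d,\ t+\eps_1+c]\subseteq\oi{0,g+\eps_1},\\
K_2&=[g-t,\ g-t+\eps_2]\subseteq\oi{0,g+\eps_2}.
\end{align*}
Suppose that $K_1$ avoids $P_1$ and $K_2$ avoids $P_2$. Then $K_1\subseteq I_1(u)$ and $K_2\subseteq I_2(v)$ for some $u\in Z_1$ and $v\in Z_2$. By Lemma~\ref{lemm-exchange}(ii) and~\eqref{eq-cover}, some $s\in S$ satisfies $K_i\subseteq I_i(s)$ for $i=1,2$. Thus $r_i(s)-\ell_i(s)>\eps_i$ for $i=1,2$, and
\[
r_1(s)+r_2(s)>g+\eps_1+\eps_2+c,\qquad\ell_1(s)+\ell_2(s)<g-d.
\]
By Lemma~\ref{lemm-four}, $s$ lies in none of $S_1,\dots,S_4$, which is impossible. So for every $t\in\oi{d,g-c}$, either $K_1$ meets $P_1$ or $K_2$ meets $P_2$. Comparing measures gives
\[
g-c-d\leq h(\eps_1+c+d)+h\eps_2=hE,
\]
and hence $g\leq(h+1)E$.

For infinite $S$, take nested finite subsets $S^{(j)}$ whose union is dense in $S$, and fix $p$. By the finite case and $A_{S^{(j)}}\geq A_S$, there are $C_j\in\mathbb{C}_{S^{(j)}}$ with
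\[
C_j(p)\geq A_S(p)-\frac12+\frac1{4h+6}.
\]
A subsequence converges uniformly to a copula. The limit belongs to $\mathbb{C}_S$ and satisfies the same inequality.
\end{proof}

Thus the supremum of the gap over the sets in Theorem~\ref{thrm-height} is $\frac12-\frac1{4h}+O(h^{-2})$. We have not determined its exact value.

\end{document}
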